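# The Price of Identifiable Branches: How Vocabulary Partitioning Affects Watermark Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Vocabulary partitioning lets a watermark detector tell which branch of a speculative draft tree could have proposed a token. It also removes entropy from every branch. We ask whether this exchange is favorable, and show that in the worst case it is not. For the Gumbel-max watermark with an exact drafter, the identified branch is never stronger evidence than the best of $k$ ambiguous branches in an unpartitioned tree, even after correcting for multiplicity. We then determine the minimax text length for detection up to universal constants, over all unbiased watermarks and all model-agnostic detectors. Suppose the drafter roughly matches the target on non-dominant tokens of total mass at least $\Delta$. An unpartitioned tree needs $\Theta(1/\Delta)$ tokens for every $k$. For small $\Delta$, partitioning multiplies this by $k^2$ if the acceptance thresholds are hidden, and by $\min\{k^2,\log(2+1/(k\Delta))\}$ if the detector can recover them. The second rate uses a new detector that treats the thresholds as a watermark. Finally, a one-line change to verification restores the rate $\Theta(1/\Delta)$ without changing the acceptance probability.

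## 1 Introduction

A watermark makes generated text traceable by tying its tokens to recoverable pseudorandom keys (Aaronson, 2023; Dathathri et al., 2024). Tree-based speculative decoding speeds up generation by verifying several draft tokens per position (Miao et al., 2024). If each of $k$ branches has its own key, however, the detector does not know which key to check.

Anonymous (2027) resolve this by splitting the vocabulary into $k$ pseudorandom blocks and drafting one token per block, so that a token names its branch. Their algorithm is unbiased and accepts at least as often as single-sequence speculation. With pseudorandom acceptance thresholds, it also attains the maximum watermark strength of He et al. (2026). They note that restricting a branch to a block can lower its entropy, and expect the effect on detection to be mild.

The gain and the loss have not been compared. The ablation in that paper keeps the partitioned text and has the detector guess a branch, so its baseline pays for both the lost entropy and the ambiguity. We therefore ask: *Is knowing the branch worth the entropy spent on making it known?*

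A two-token example shows the difficulty. Let the target and the drafter both be $(1-\Delta,\Delta)$. With probability at least $1-1/k$, the two tokens fall in different blocks. Both are then drafted whatever the keys are, and an acceptance threshold, which we call a *coin*, makes the choice. The keys influence only a $1/k$ fraction of the positions, and the detector cannot tell which ones.

**Contributions.**

- **An exact comparison.** For every $k$, the evidence in the identified Gumbel-max key is at most that of an unrestricted draft hidden among $k$ keys (Theorem 3.1).
- **The minimax cost of partitioning.** We give matching upper and lower bounds on the required text length, with hidden and with recoverable coins (Theorem 3.2). The lower bounds cover every unbiased watermark and every detector that does not know the models.
- **Two remedies.** A detector that scores the coins is optimal for the existing generator. Computing the coins from the draft keys removes the remaining cost, with no change in sampling efficiency.

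**Paper organization.** Section 2 defines the generators and the detection problem. Section 3 presents the detectors and guarantees, and Section 4 discusses their scope. Related work is in App. A and all proofs are in App. B.

## 2 Preliminaries

**Watermarks.** A decoder $\mathcal S$ maps a distribution $R$ on the vocabulary $\mathcal W$ and a key $\zeta$ to another distribution. It is unbiased if $\mathbb E_\zeta\,\mathcal S(R,\zeta)=R$ for all $R$. The Gumbel-max key consists of independent uniforms $(U_w)_{w\in\mathcal W}$, and its decoder outputs $X=\arg\min_w(-\log U_w)/R_w$. The minimum value is $\mathrm{Exp}(1)$ and is independent of $X$. Hence the $p$-value $x_w=1-U_w$ satisfies
$$\mathbb P(x_w\le y\mid X=w)=F_{R_w}(y),\qquad F_q(y):=1-(1-y)^{1/q}.$$

**Draft trees.** Let $P$ and $Q$ be the target and draft distributions at a position. Throughout, $k\ge2$ and $N=|\mathcal W|=km$ for an integer $m\ge3$.

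The *partition tree* of Anonymous (2027) draws a uniformly random ordered partition $\Pi=(\mathcal W_1,\dots,\mathcal W_k)$ into equal blocks. It sets $Q^{(i)}=Q(\cdot\mid\mathcal W_i)$ and drafts $X_i\sim\mathcal S(Q^{(i)},\zeta^{(i)})$ with independent keys. We skip blocks of zero draft mass.

Verification starts from $P^{(0)}=P$ and uses independent uniform coins $u_1,\dots,u_k$. Branch $i$ outputs $Y=X_i$ if $u_i<P^{(i-1)}(X_i)/Q^{(i)}(X_i)$. Otherwise verification continues with $P^{(i)}\propto(P^{(i-1)}-Q^{(i)})_+$. If every branch fails, $Y\sim\mathcal S(P^{(k)},\zeta^{(0)})$. We call such a position *verified*. After $L\ge1$ consecutive acceptances, the next token is a *bonus* token drawn from $\mathcal S(P,\zeta^{(0)})$.

The *plain tree* is the same procedure with no partition and $Q^{(i)}=Q$ for all $i$ (Miao et al., 2024). Both trees output $Y\sim P$ and accept with probability at least $1-\mathrm{TV}(P,Q)$. For the partition tree, both facts hold conditionally on $\Pi$ (Anonymous, 2027, Theorems 3.1 and 3.2).

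**Detection.** As usual, pseudorandom variables are modeled as truly random and fresh at each position. The detector sees $n$ tokens together with all keys and partitions, but not $P$ or $Q$. Coins are *public* if it sees them too, and *hidden* otherwise.

Call a token $w$ *matched* if $0<P_w/2\le Q_w\le2P_w$ and $\max\{P_w,Q_w\}\le1/2$. With $G$ the set of matched tokens, define
$$\mathcal C_\Delta=\{(P,Q):P(G)\ge\Delta\}.$$
For $Q=P$ and $\Delta\le1/2$, this is the class $\max_wP_w\le1-\Delta$ of Li et al. (2025).

Under $H_0$, the text has an arbitrary law and is independent of the pseudorandom variables. Under $H_1$, the tree generates it from models with $(P,Q)\in\mathcal C_\Delta$ at every prefix.

**Definition 2.1 (Minimax text length).** For a given tree, $n^\star$ is the least $n$ for which some unbiased decoder and some test have both error probabilities at most $\varepsilon$, uniformly over $H_0$ and $H_1$.

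We assume $\Delta\le1/16$ and $\varepsilon\le1/8$. The symbol $\asymp$ hides only universal constants.

## 3 Method

### 3.1 Algorithm Description

**Main motivation: the coins choose the block.** Suppose a rare token has probability about $\Delta$ under both models, and its block has draft mass $\alpha$. If no earlier branch is likely to accept, the token is drafted with probability about $\Delta/\alpha$ and then accepted with probability about $\alpha$. Its $p$-value and its coin therefore fall in a rectangle of area about $\Delta$. The shape of the rectangle depends on $\alpha$, which the detector does not know.

**Scoring the coins.** For an observed token $Y\in\mathcal W_i$, let $x=1-U^{(i)}_Y$ and $u=u_i$. Under $H_0$ these are independent uniforms. Put
$$S=\max\Big\{1,\Big\lfloor\log_2\frac1{4k\Delta}\Big\rfloor\Big\}\asymp\log\Big(2+\frac1{k\Delta}\Big).$$
We use three scores:
$$f_{\rm key}=\mathbf 1\{x\le\Delta\},\qquad f_{\rm coin}=\mathbf 1\{u\le\Delta\},\qquad f_{\rm joint}=\sum_{s=1}^S\mathbf 1\{u\le2^s\Delta,\ x\le2^{-s}\}.$$
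Each detector sums its score over the text and compares the sum with the threshold in Lemma B.3. In the plain tree, $x$ is read from the first key.

**Recycling the coins.** With Gumbel-max drafts, the generator can instead compute each coin from the draft it tests:
$$u_i=1-\big(U^{(i)}_{X_i}\big)^{1/Q^{(i)}(X_i)}.\tag{1}$$
This coin is uniform and independent of $X_i$, and the pairs $(X_i,u_i)$ remain independent across branches given $\Pi$. The joint law of the partition, drafts, acceptance decisions and output is therefore unchanged. Passing a demanding acceptance test now forces a small $x$.

### 3.2 Theoretical Guarantees

**Identification versus ambiguity.** In the plain tree, a detector that knows nothing about the source can take the best of the $k$ keys and apply the Šidák (1967) correction:
$$\tilde x=1-\Big(\max_{1\le j\le k}U^{(j)}_Y\Big)^k.$$
Like $x$, this statistic is uniform under $H_0$, and smaller values are stronger evidence.

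**Theorem 3.1 (Partitioning costs at least as much as ambiguity).** *Consider a verified position with Gumbel-max drafts and independent coins. Let $P_w,Q_w>0$ and $\Lambda_w=1+(1/Q_w-1)/k$. In the partition tree,*
$$\mathbb P(x\le y\mid Y=w)\le1-(1-y)^{\Lambda_w}\qquad\text{for all }y\in[0,1].$$
*In the plain tree, $\mathbb P(\tilde x\le y\mid Y=w)$ equals the right-hand side whenever $P_w\le Q_w$. If $Q=P$ at every prefix, any test that favors small $p$-values at verified positions is thus at least as powerful on the plain tree.*

On average, restriction to a block divides the excess exponent $1/Q_w-1$ by at least $k$. The multiplicity correction divides it by exactly $k$. Fluctuations in the block mass then work against the partition.

**The minimax cost.** Theorem 3.1 concerns one watermark and one statistic. Our main result optimizes over both.

**Theorem 3.2 (Minimax text length).** *For every depth $L\ge1$,*
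$$n^\star\asymp K\,\frac{\log(1/\varepsilon)}{\Delta},$$
*where $K$ is given below. Every upper bound is attained with the Gumbel-max watermark.*

| | Generator | $K$ | Optimal score |
|---|---|---|---|
| (a) | Plain tree, hidden or public coins | $1$ | $f_{\rm key}$ |
| (b) | Partition tree, hidden coins, $k^2\le\Delta^{-L}$ | $k^2$ | $f_{\rm key}$ |
| (c) | Partition tree, public coins | $\min\{k^2,S\}$ | $f_{\rm key}$ if $k^2\le S$, otherwise $f_{\rm joint}$ |
| (d) | Partition tree, recycled coins (1) | $1$ | $f_{\rm key}$ |

Rows (b)–(d) have the same text distribution and the same sampling efficiency. With Gumbel-max, row (c) also has maximum watermark strength for every $k$ (Anonymous, 2027, Theorem C.1), so that measure does not register the loss. The condition in (b) is used only in the lower bound, to control bonus tokens.

**Remark 3.1.** The Gumbel-max detector of Anonymous (2027) uses the public coin only to select between $U_Y^{(i)}$ and $U_Y^{(0)}$. Every test based on the selected values obeys the lower bound in (b); see App. B.4. For $k\asymp\Delta^{-1/2}$, replacing that detector by $f_{\rm joint}$ lowers $K$ from order at least $1/\Delta$ to order $\log(1/\Delta)$, on the same text.

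**Remark 3.2 (Accurate drafters).** Suppose $\mathrm{TV}(P,Q)\le2\sqrt{k\Delta}$ is required at all positions not divisible by $L$. The lower bounds then hold with $\min\{K,1/\Delta\}$ in place of $K$, which leaves (c) unchanged. If it is required everywhere, bonus tokens can be frequent, and the lower bounds hold with $\min\{K,L\}$.

**The coins alone are a watermark.** If the drafter never overestimates a token by much, the keys are unnecessary.

**Theorem 3.3 (Detection without keys).** *Consider the partition tree with public coins and any unbiased decoder. Suppose that $(P,Q)\in\mathcal C_\Delta$ and $Q\le2P$ at every prefix. Then $f_{\rm coin}$ achieves both error probabilities at most $\varepsilon$ with $O(\Delta^{-1}\log(1/\varepsilon))$ tokens, uniformly in $k$ and $L$.*

This applies to SynthID, and even to the decoder $\mathcal S(R,\zeta)=R$, which embeds nothing.

### 3.3 Effects of the Branching Factor

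**The cost is not monotone in $k$.** With public coins, $K$ grows like $k^2$ until $k\approx\sqrt{\log(1/\Delta)}$. It then declines slowly and is constant again once $k\gtrsim1/\Delta$. The reason is that the block of a rare token typically has draft mass between $\Delta$ and $\Delta+1/k$. The detector must search the $S$ scales in this range, and the range shrinks as $k$ grows.

**Arbitrary drafters.** In $\mathcal C_\Delta$, the first branch of the plain tree already carries enough evidence. Ambiguity remains cheap even when late branches produce most of the text. For a statistic $V$ that is $\mathrm{Exp}(1)$ under $H_0$, define
$$\mathrm{sig}(V)=\mathbb E_{H_1}[-\log V]-\mathbb E_{H_0}[-\log V].$$
Without speculation, $V=-\log U_Y$ has signal equal to the entropy $\mathrm{Ent}(P)$. Write $E_j=-\log U^{(j)}_Y$ and $h_k=1+\sum_{j\le k}1/j$, and let $i$ index the block of $Y$.

**Theorem 3.4 (Signal loss).** *At a verified position with Gumbel-max drafts:*

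1. *In the partition tree with independent coins and $P=Q$ uniform, $\mathrm{sig}(E_i)=\mathrm{Ent}(P)-\log k$.*
2. *In the plain tree, $V=h_k\min\{E_0,E_1,2E_2,\dots,kE_k\}$ has $\mathrm{sig}(V)\ge\mathrm{Ent}(P)-\log(2e\,h_k)$ for all $P,Q$.*
3. *In the partition tree with recycled coins, $V=2\min\{E_0,E_i\}$ has $\mathrm{sig}(V)\ge\mathrm{Ent}(P)-\log(2e)$ for all $P,Q$.*

The identified key can thus lose $\log k$ nats per token, while full ambiguity loses at most $\log\log k+O(1)$.

## 4 Discussion

Partitioning moves the choice between blocks from the watermark keys to the acceptance coins. A detector that does not score the coins loses a factor $k^2$ in the worst case. The best detector loses at most a logarithmic factor, and no choice of watermark improves on it. Rule (1) moves the choice back into the keys.

The results are theoretical, and we report no experiments. Theorem 3.1 applies exactly at the branching factors $k\le4$ used by Anonymous (2027). The constants in Theorem 3.2 are not optimized, so it does not predict detection rates there. Since its bounds are worst-case, partitioning may still help a watermark whose signal saturates on high-entropy text. Our detectors take $\Delta$ as an input. Sharp constants and adaptation to $\Delta$ remain open.

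## References

S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.

Anonymous. Tree-based speculative decoding for watermark generation via vocabulary partitioning. Under review at ICLR, 2027.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.

S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

W. He, X. Li, L. Shen, W. Su, and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. *ICLR*, 2026.

Z. Hu and H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. *NeurIPS*, 2024.

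T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

X. Li, F. Ruan, H. Wang, Q. Long, and W. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Annals of Statistics*, 2025.

Y. Liu, S. Wan, Z. Gao, and D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858, 2026.

X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. *ASPLOS*, 2024.

T. Sander, P. Fernandez, et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

## A Related Work

**Watermarking with speculative decoding.** Hu and Huang (2024) show that a prescribed watermarked distribution and maximal acceptance cannot always be kept together. He et al. (2026) introduce pseudorandom coins and use them to infer a token's source. Anonymous (2027) carry this over to partition trees and identify the entropy loss qualitatively. Liu et al. (2026) keep the target's own watermarked sample through a multi-draft Poisson coupling, with a different acceptance guarantee. To our knowledge, none of these works determines the text length needed to detect the output of a partition tree.

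**Reusing a race.** The closest construction to (1) is due to Sander et al. (2026). They verify a single draft sequence without coins by reusing randomness left over from its Gumbel races. They also observe that residual tokens score below the null under the draft key, an effect that Lemma B.2 must control. We do not claim the idea of reusing a race. Our contribution is to show that it removes a loss that no watermark can avoid in a partition tree with independent coins.

**Detection theory.** Li et al. (2025) study minimax detection without speculation. Lattimore (2026) proves nearly matching text-length bounds in that setting. Our lower bound follows his approach of symmetrizing the model and bounding a $\chi^2$ divergence, and adds the analysis of block collisions and block masses. The bound on the accepted index in Theorem 3.4 adapts the analysis of greedy rejection sampling by Harsha et al. (2010).

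## B Proofs of Main Results

### B.1 Notation and Three Lemmas

Fix $\Pi$. Let $z_i$ be the probability of reaching branch $i$, and $z_{k+1}$ that of reaching the residual. For $w\in\mathcal W_i$, write $x_w=1-U_w^{(i)}$, $q_w=Q^{(i)}(w)$, and
$$\alpha_w=Q(\mathcal W_i)-Q_w,\qquad\beta_w=\beta_i=\sum_{j>i}P(\mathcal W_j),\qquad\gamma_w=\beta_i+P(\mathcal W_i)-P_w.$$
Earlier branches remove no mass from $\mathcal W_i$, so $P^{(i-1)}(w)=P_w/z_i$. A draft $w$ that is reached is therefore accepted with probability
$$a_w=\min\{1,P_w/(z_iq_w)\},$$
and $w$ has residual mass only if $z_iq_w<P_w$. Terms describing events of probability zero are omitted from sums. An output in $\bigcup_{j\ge i}\mathcal W_j$ requires reaching branch $i$, so
$$z_i\ge P_w+\gamma_w\ge P_w+\beta_w.\tag{2}$$

Two given tokens share a block with probability $p=(m-1)/(N-1)\in[1/(2k),1/k]$. Reversing the block order preserves $\alpha_w$ and the law of $\Pi$. The values of $\gamma_w$ before and after reversal sum to at least $1-P_w$. Also $\mathbb E\alpha_w=p(1-Q_w)$ and $\mathbb E\beta_w=(1-p)(1-P_w)/2$. Thus, for $w\in G$,
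$$\mathbb E\alpha_w\le\frac1k,\qquad\mathbb E\beta_w\ge\frac18,\qquad\mathbb E\gamma_w\ge\frac14,\qquad\mathbb E[\alpha_w\gamma_w]\ge\frac1{16k}.\tag{3}$$
For $w\in G$ we also have $q_w\ge Q_w\ge P_w/2$. Put $d_w=\min\{P_w,\Delta\}$, so that $\sum_{w\in G}d_w\ge\Delta$. Finally, Bernoulli's inequality applied to $(1+\frac y{1-y})^{1/q}$ gives
$$F_q(y)\ge\frac{y}{q+y-qy}.\tag{4}$$

**Lemma B.1 (Law of the key statistic).** *With Gumbel-max drafts and independent coins, let $w\in\mathcal W_i$ and $q=q_w\in(0,1)$. Then*
$$\mathbb P(Y=w,\ x\le y\mid\Pi)-P_wy=\min\Big\{P_w,\frac{q(z_i-P_w)}{1-q}\Big\}\,\big(F_q(y)-y\big).$$
*The left side is zero if $q\in\{0,1\}$. The same holds for the first key of the plain tree, with $q=Q_w$ and $z_1=1$.*

*Proof.* If $q\in\{0,1\}$, the output does not depend on $x_w$. Otherwise let $c_1=\mathbb P(Y=w\mid X_i=w)=z_ia_w$ and $c_0=\mathbb P(Y=w\mid X_i\ne w)$.

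The output depends on $\zeta^{(i)}$ only through $X_i$. Among the tokens other than $w$, the winner of the race is independent of the winning time. Hence $Y$ and $x_w$ are independent given $\mathbf 1\{X_i=w\}$, and
$$\mathbb P(Y=w,\ x_w\le y)=c_1qF_q(y)+c_0\big(y-qF_q(y)\big).$$
Since $P_w=c_1q+c_0(1-q)$, subtracting $P_wy$ leaves $q(c_1-c_0)(F_q(y)-y)$. Now substitute $c_1-c_0=(c_1-P_w)/(1-q)$ and $c_1=\min\{z_i,P_w/q\}$. ∎

**Lemma B.2 (Evidence in the coins).** *Consider the partition tree with Gumbel-max drafts and independent coins. Let $\phi$ be bounded, nonincreasing in each argument, and of mean zero on $[0,1]^2$. For $w\in\mathcal W_i$, put $\mu_w=\mathbb E[\phi(u_i,x_w)\mid\Pi,X_i=w,u_i<a_w]$. Then $\mu_w\ge0$ and*
$$\mathbb E[\phi(u,x)\mid\Pi]\ge\sum_w\beta_w\,q_wa_w\mu_w.$$
*If $\phi$ depends only on $u$, this holds for every unbiased decoder.*

*Proof.* Condition on $\Pi$. Given $X_i=w$ and $u_i<a_w$, the coin is independent of the key, and both $u_i$ and $x_w$ are stochastically smaller than uniform. So $\mu_w\ge0$. For $v\ne w$ in $\mathcal W_i$, the event $X_i=w$ is increasing in $x_v$, so $x_v$ is conditionally stochastically larger than uniform. Therefore
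$$\mathbb E[\phi(u_i,x_v)\mid X_i=w,u_i<a_w]\le\mu_w\qquad\text{for all }v\in\mathcal W_i.$$
Let $M_i=\sum_{w\in\mathcal W_i}q_wa_w\mu_w$, and let $\mathcal R_i$ be the event that branch $i$ would fail if reached. Because $\phi$ has mean zero, the last display gives $\mathbb E[\phi(u_i,x_v);\mathcal R_i]\ge-M_i$.

Let $\rho_v$ be the probability of eventually outputting $v$ after branch $i$ fails, and let $\rho=\sum_{v\in\mathcal W_i}\rho_v$. Neither reaching branch $i$ nor the steps after its failure depend on $(\zeta^{(i)},u_i)$. Hence
$$\mathbb E[\phi(u,x);Y\in\mathcal W_i]=z_i\Big(M_i+\sum_{v\in\mathcal W_i}\rho_v\,\mathbb E[\phi(u_i,x_v);\mathcal R_i]\Big)\ge z_i(1-\rho)M_i.$$
An output in a later block requires branch $i$ to fail, so $z_i(1-\rho)\ge z_{i+1}(1-\rho)\ge\beta_i$. Summing over $i$ proves the inequality. If $\phi$ depends only on $u$, the argument needs only that $X_i\sim Q^{(i)}$ is independent of $u_i$. ∎

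**Lemma B.3 (From a mean shift to a test).** *Let $f\in[0,M]$ be one of our scores, with null mean $\bar f$ and null second moment at most $D$. Suppose that at each verified position, given the past, $f$ stochastically dominates its null law and has mean at least $\bar f+\eta$, where $0<\eta\le D/M$. Then the test $\sum_tf_t\ge n(\bar f+\eta/8)$ has both error probabilities at most $\exp(-n\eta^2/(256D))$.*

*Proof.* Put $\theta=\eta/(16D)$, so that $\theta M\le1/16$ and $\theta^2D=\theta\eta/16$. Under $H_0$ the scores are independent and $\mathbb Ee^{\theta f}\le\exp(\theta\bar f+\theta^2D)$. Markov's inequality bounds the error by $e^{-n\theta\eta/16}$.

Under $H_1$, use
$$e^{-\theta f}\le1-\tfrac12\theta f-\tfrac12(\theta f-\theta^2f^2).$$
The last bracket is nondecreasing in $f\in[0,M]$. At a verified position, therefore,
$$\mathbb E[e^{-\theta f}\mid\text{past}]\le\exp(-\theta\bar f-\theta\eta/2+\theta^2D/2).$$
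A bonus token is independent of the partition, branch keys and coins at its position. There $f$ has its null law, and the same bound holds without the term $\theta\eta/2$. The past determines whether a position is verified, and at least $n/2$ positions are. Markov's inequality for the resulting supermartingale bounds the error by $\exp(n\theta\eta(\frac18-\frac14+\frac1{32}))\le e^{-n\theta\eta/16}$. ∎

### B.2 Proof of Theorem 3.1

Lemma B.1 gives $\mathbb P(Y=w,\ x\le y\mid\Pi)\le P_wF_{q_w}(y)$. Moreover,
$$\mathbb E[1/q_w]=1+\mathbb E\alpha_w/Q_w=1+p(1/Q_w-1)\le\Lambda_w.$$
The function $t\mapsto1-(1-y)^t$ is nondecreasing and concave, so Jensen's inequality proves the first claim.

In the plain tree, a token with $P_w\le Q_w$ can be output only by the first branch. Given $Y=w$, the variable $U^{(1)}_w$ thus has distribution function $t^{1/Q_w}$, and the other $U_w^{(j)}$ are independent uniforms. It follows that
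$$\mathbb P(\tilde x>y\mid Y=w)=(1-y)^{(1/Q_w+k-1)/k}=(1-y)^{\Lambda_w}.$$

If $Q=P$ everywhere, both trees always accept. They then have the same verified positions and the same text law. Given the text, the statistics are independent across positions, so they can be coupled with $\tilde x_t\le x_t$ at every verified position. ∎

### B.3 Upper Bounds in Theorem 3.2, and Proof of Theorem 3.3

We check the hypotheses of Lemma B.3, which gives $n=O(D\eta^{-2}\log(1/\varepsilon))$. For $f_{\rm key}$ and $f_{\rm coin}$, take $M=1$ and $D=\Delta$. Subscripts on $q,a,\alpha,\beta,\gamma$ are dropped when the token is fixed.

**Rows (a) and (b).** Every term in Lemma B.1 is nonnegative, which gives stochastic dominance. Let $w\in G$. By (2), the minimum in that lemma is at least $\gamma P_w/2$. By (4) and $q=Q_w/(Q_w+\alpha)$,
$$F_q(\Delta)-\Delta\ge\frac{\Delta(1-\Delta)\alpha}{Q_w+\Delta\alpha}\ge\frac{\Delta\alpha}{2(2P_w+\Delta)}.$$
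So $w$ contributes at least $\alpha\gamma d_w/12$ to the mean shift. This is also true when $q=1$, since then $\alpha=0$. By (3), we may take $\eta=\Delta/(192k)$. This proves (b) and the $k^2$ bound in (c).

For the plain tree, the same calculation applies with $\alpha=1-Q_w$ and $\gamma=1-P_w$. It gives $\eta=\Delta/48$.

**Row (c).** The rectangles of $f_{\rm joint}$ indexed by $s$ and $s'$ overlap in area $2^{-|s-s'|}\Delta$. We may therefore take $M=S$ and $D=3S\Delta$. Stochastic dominance follows by applying Lemma B.2 to centered nondecreasing functions of $f_{\rm joint}$.

Fix $w\in G$ and a rectangle with sides $b=2^s\Delta$ and $y=2^{-s}$. Both sides are at most $1/2$. For its centered indicator, (4) gives
$$\mu_w=\frac{b\,F_q(y)}{\max\{a,b\}}-by\ge by\,\frac{1-\kappa}{\kappa},\qquad\kappa:=\max\{a,b\}(q+y-qy).$$
We claim that $\kappa\le1-\beta/2$. If $a\le b$, then $\kappa\le1/2$. Otherwise $\kappa\le a(1+q)/2\le(1+aq)/2$, and $aq\le P_w/z_i\le1-\beta$ by (2). Since also $\kappa\le2\max\{a,b\}\max\{q,y\}$, we obtain
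$$qa\mu_w\ge\frac\beta4\,\min\{a,b\}\min\{q,y\}.\tag{5}$$

Note that $aq=\min\{q,P_w/z_i\}\ge P_w/2$. We choose one rectangle for $w$.

- If $q\ge2^{-S}$, choose $s$ with $q/2\le y\le q$. The product of minima in (5) is $\min\{ay,\Delta\}\ge d_w/4$.
- If $q<2^{-S}$, choose $s=S$, so that $b\ge1/(8k)$. Here $\alpha>Q_w$, which gives $q\ge P_w/(4\alpha)$. The product is $\min\{aq,bq\}\ge\min\{P_w/2,\ P_w/(32k\alpha)\}$.

In both cases the product is at least $d_w/(32(1+k\alpha))$. All other terms in Lemma B.2 are nonnegative, so the mean shift is at least
$$\sum_{w\in G}\frac{d_w}{128}\,\mathbb E\frac{\beta_w^2}{1+k\alpha_w}\ \ge\ \sum_{w\in G}\frac{d_w}{128}\cdot\frac{(\mathbb E\beta_w)^2}{1+k\,\mathbb E\alpha_w}\ \ge\ 2^{-14}\Delta,$$
by Cauchy–Schwarz and (3). Hence $O(S\Delta^{-1}\log(1/\varepsilon))$ tokens suffice.

**Row (d).** Let $w\in\mathcal W_i$ and fix all randomness except $x_w$. We first show that lowering $x_w$ preserves the event $Y=w$. If $w$ was an accepted draft, it remains the draft and its coin decreases. If $w$ came from the residual, then branch $i$ was reached and would accept $w$ whenever it is drafted. Lowering $x_w$ then either changes nothing or makes $w$ an accepted draft.

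It follows that $\mathbb P(Y=w,\ x\le y\mid\Pi)\ge P_wy$ for all $w$ and $y$, which gives stochastic dominance.

When $X_i=w$, rule (1) reads $u_i=F_q(x_w)$. Counting only accepted drafts and using (4),
$$\mathbb P(Y=w,\ x\le\Delta\mid\Pi)\ge z_iq\min\{a,F_q(\Delta)\}\ge\min\Big\{P_w,\frac{z_iq\Delta}{q+\Delta}\Big\}.$$
For $w\in G$, subtract $P_w\Delta$ and use (2) and $P_w\le2q$. The difference is at least
$$\min\Big\{P_w(1-\Delta),\ \frac{q\Delta}{q+\Delta}(\gamma-2\Delta)\Big\}.$$
It is also nonnegative, so it is at least $d_w(\gamma-2\Delta)_+/3$. By (3) and $\Delta\le1/16$, we may take $\eta=\Delta/24$.

**Theorem 3.3.** Lemma B.2 again gives stochastic dominance. For $\phi=f_{\rm coin}-\Delta$,
$$a_w\mu_w=\min\{a_w,\Delta\}-a_w\Delta\ge\tfrac12\min\{a_w,\Delta\}(1-a_w).$$
The assumption $Q\le2P$ gives $a_w\ge Q(\mathcal W_i)/2$ for every possible draft $w\in\mathcal W_i$. Also, for a block that is not skipped, $\sum_{w\in\mathcal W_i}q_w(1-a_w)=z_{i+1}/z_i\ge\beta_i$. Block $i$ thus contributes at least $\frac12\beta_i^2\min\{Q(\mathcal W_i)/2,\Delta\}$.

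The measure $\nu=\Delta\,P(\cdot\mid G)$ satisfies $\nu(\mathcal W_i)\le\min\{2Q(\mathcal W_i),\Delta\}$. By (3), the mean shift is therefore at least $\frac18\sum_w\nu_w\mathbb E\beta_w^2\ge\Delta/512$. ∎

### B.4 Lower Bounds in Theorem 3.2

Fix any unbiased decoder. Under $H_0$, take independent uniform tokens. Under $H_1$, draw the models in advance, independently for each position. A test with uniform error bounds must satisfy them on average over these models.

**The hard models.** Choose distinct tokens $h,r,c$ uniformly at random, and a scale $s$. For row (c), $s$ is uniform on $\{0,\dots,S-1\}$. For the other rows, $s=0$. Call the remaining tokens *fillers*, and set
$$P_h=1-\Delta,\qquad P_r=\Delta,\qquad Q_r=2\Delta,\qquad Q_v=\frac{2\Delta(2^s-1)}{m-1}\ \text{ for each filler }v.$$
Give all remaining draft mass to $c$. The filler mass is zero if $s=0$, and otherwise at most $3k\Delta2^s\le3/8$, so $Q$ is a distribution. The token $r$ is matched, so $(P,Q)\in\mathcal C_\Delta$.

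For Remark 3.2 we also treat an *accurate variant*, in which $c=h$.

**Reduction to a variance.** Let $\omega$ denote the pseudorandom variables visible at one position, and define
$$g_v(\omega)=\mathbb P(Y=r\mid r=v,\omega),\qquad g'_v(\omega)=\mathbb P(Y=r\mid h=v,\omega).$$
These functions lie in $[0,1]$ and have mean $\Delta$, also conditionally on $\Pi$. The likelihood ratio at $(v,\omega)$ is
$$N\,\mathbb P(Y=v\mid\omega)=1+g_v-g'_v.$$
If all these functions have variance at most $\sigma^2$, the position therefore has $\mathrm{KL}\le\chi^2\le4\sigma^2$. We may always take $\sigma^2=\Delta$. This covers rows (a) and (d), and all bonus positions.

**Collisions.** Now consider a verified position of the partition tree, and let $g$ be any $g_v$ or $g'_v$. A *collision* is the event that $r$ and $c$ share a block. Given $\omega$ and either $r=v$ or $h=v$, it has probability at most $(m-1)/(N-2)\le1/k$.

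Split $g=g^{\rm col}+g^{\rm sep}$ according to whether a collision occurs. Then $0\le g^{\rm col}\le1/k$. Since $Y\sim P$ given the models and $\Pi$, we also have $\mathbb Eg^{\rm col}\le\Delta/k$. Hence
$$\mathbb E(g^{\rm col})^2\le\Delta/k^2.\tag{6}$$

**No collision.** Fix $\Pi$ and $(h,r,c)$ with no collision, and let $r\in\mathcal W_i$. This block contains $m-1$ or $m-2$ fillers. Since $m\ge3$, the value $q(s)$ of $q_r$ at scale $s$ satisfies $2^{-s}\le q(s)\le2^{1-s}$.

We claim that $z_iq(s)\ge\Delta$. This is clear if $z_i=1$. An earlier branch can accept only in the accurate variant, when the block of $h$ precedes that of $r$. Both blocks then have filler mass $J=2\Delta(2^s-1)$, and $q(s)=2^{-s}$. Fillers are always rejected, so (2) gives $z_i\ge\max\{\Delta,J\}\ge2^s\Delta$. This proves the claim.

Consequently $r$ has no residual mass. We have $Y=r$ exactly when branch $i$ is reached, $X_i=r$, and $u_i<a_r$.

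**Hidden coins.** With $s=0$ and no collision, every branch law and the residual law are point masses. An unbiased decoder leaves a point mass unchanged almost surely. So $g^{\rm sep}$ depends only on $\Pi$. Since $\mathbb E[g\mid\Pi]=\Delta$, (6) yields
$$\operatorname{Var}g=\mathbb E\operatorname{Var}(g^{\rm col}\mid\Pi)\le\Delta/k^2.$$

**Public coins.** Keep $\Pi$ and $(h,r,c)$ fixed, with no collision. At scale $s$, the probability of $Y=r$ given $\omega$ factors as $A_sB_s$, where
$$A_s=\mathcal S(Q^{(i)},\zeta^{(i)})(r),\qquad B_s=\mathbb P(\text{branch }i\text{ is reached},\ u_i<a_r\mid\omega,s).$$
The family $(A_s)$ depends only on $\zeta^{(i)}$, and $(B_s)$ only on the coins and the other keys. The two families are therefore independent. Their members lie in $[0,1]$, with $\mathbb EA_s=q(s)$ and $\mathbb EB_s=\Delta/q(s)$. For $s\le s'$,
$$\mathbb E[A_sB_sA_{s'}B_{s'}]\le\mathbb EA_{s'}\,\mathbb EB_s\le2\Delta\,2^{-(s'-s)}.$$
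Summing over pairs gives $\mathbb E\big(S^{-1}\sum_sA_sB_s\big)^2\le6\Delta/S$.

Given $\Pi$, the function $g^{\rm sep}$ is a combination of such averages with nonnegative weights of total at most one. Jensen's inequality gives $\mathbb E(g^{\rm sep})^2\le6\Delta/S$. Together with (6),
$$\operatorname{Var}g\le\frac{2\Delta}{k^2}+\frac{12\Delta}S\le\frac{14\Delta}{\min\{k^2,S\}}.$$

**The whole text.** In every row we now have $\sigma^2\le14\Delta/K$ at verified positions. The null law is a product measure. By the chain rule and convexity of KL divergence, we may bound each term by conditioning on the generator's entire past, which determines whether the position is a bonus. Thus
$$\mathrm{KL}(H_1\,\|\,H_0)\le\frac{56\,n\Delta}K+4\Delta\,\mathbb E[\text{number of bonus positions}].\tag{7}$$
When $c\ne h$, only $r$ can be an accepted draft. A bonus then requires $L$ consecutive rare tokens, which has probability at most $\Delta^L$. In every row $\Delta^L\le1/K$: this is assumed in (b), and follows from $S\le1/\Delta$ in (c). So (7) is at most $60n\Delta/K$.

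The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle and Huber, 1979). For $\varepsilon\le1/8$ this forces $\mathrm{KL}\ge\log\frac1{4\varepsilon}\ge\frac13\log\frac1\varepsilon$. Therefore
$$n^\star\ge\frac{K\log(1/\varepsilon)}{180\,\Delta}.\qquad∎$$

**Proof of Remark 3.1.** Take $s=0$, and fix the models and $\Pi$. Let $\xi_w$ be the value the detector would select for a fixed token $w$. It is uniform. The observed value $\xi_Y$ has density
$$1+\mathbb P(Y=r\mid\xi_r=\cdot)-\mathbb P(Y=r\mid\xi_h=\cdot),$$
whose squared $L^2$ distance from $1$ is at most $2\Delta$. At a verified position with no collision, the output and coins are jointly independent of the keys, so the density equals $1$. Averaging over the models and $\Pi$ gives $\chi^2\le2\Delta/k^2$ at verified positions. The argument from (7) onward is unchanged. ∎

**Proof of Remark 3.2.** Restrict the scales to $s<\lceil S/2\rceil$, which at most doubles the variance bound. The accurate variant then has $\mathrm{TV}(P,Q)\le\Delta+3\sqrt{k\Delta/8}\le2\sqrt{k\Delta}$.

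If this variant is used everywhere, there are at most $n/(L+1)$ bonus positions, and (7) gives the factor $\min\{K,L\}$. If instead $c\ne h$ at positions divisible by $L$, every run of $L$ acceptances must include a rare token at one such position. A bonus then has probability at most $\Delta$, and (7) gives the factor $\min\{K,1/\Delta\}$. ∎

### B.5 Proof of Theorem 3.4

Each statistic has the form $\min_jE_j/\pi_j$ with $\sum_j\pi_j=1$, so it is $\mathrm{Exp}(1)$ under $H_0$. In part 1, every output is an accepted draft from a uniform law on $m$ tokens. Hence $mE_i\sim\mathrm{Exp}(1)$, and the signal is $\log m=\mathrm{Ent}(P)-\log k$.

For the other parts, let $I\in\{1,\dots,k+1\}$ be the stage that produces $Y$, and condition on $\Pi$ when there is one. With $z_{k+2}=0$,
$$\mathbb E\log\frac1{z_I}=\sum_j(z_j-z_{j+1})\log\frac1{z_j}\le\int_0^1\log\frac1z\,dz=1.\tag{8}$$
Below, $T$ is a variable that is $\mathrm{Exp}(1)$ given $(I,Y)$. If $I=k+1$, then $E_0=P^{(k)}(Y)\,T\le P_YT/z_{k+1}$.

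**Part 2.** Induction gives $z_jP^{(j-1)}=\big(P-(z_1+\dots+z_{j-1})Q\big)_+$. A token accepted at stage $j\le k$ therefore has $(j-1)z_jQ_Y\le P_Y$. Since $E_j=Q_YT$, we get $jE_j\le(P_Y+Q_Y)T/z_j$. In all cases,
$$V\le h_k(P_Y+Q_Y)\,T/z_I.$$
Take logarithms, and use (8) together with $\mathbb E\log(1+Q_Y/P_Y)\le\log2$, which follows from Jensen's inequality.

**Part 3.** Given that $w$ is accepted at stage $i$, we have $u_i=a_wu'$ with $u'$ uniform. Put $T=-\log(1-u')$. By (1) and convexity,
$$E_i=-q_w\log(1-a_wu')\le q_wa_wT\le P_wT/z_i.$$
So $V\le2P_YT/z_I$ in all cases, and (8) completes the proof. ∎
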